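# A One-Scan Proof of the 4-Approximation for the Maximum Duo-Preservation String Mapping Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boria, Kurpisz, Leppänen and Mastrolilli [WABI 2014] gave a 4-approximation running in $O(n^{3/2})$ time for MAX DUO-PRESERVATION STRING MAPPING (MPSM). We give a simpler proof of this result. The algorithm scans one string from left to right and matches every duo it can, and the analysis follows a single number, the count of duos that the two strings still have in common. The running time is $O(n)$ when the letters are polynomially bounded integers, and $O(n\log n)$ over any ordered alphabet. For completeness, we also recover the ratios announced in that paper when each letter occurs at most two or three times in each string.

**Keywords:** Polynomial approximation, Max Duo-Preservation String Mapping Problem, Min Common String Partition Problem, Greedy algorithms.

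## 1 Introduction

Two strings made of the same letters can be compared by asking how much of one survives in the other when blocks are moved around. This question arises in the study of genome rearrangements and in data compression. In the MIN COMMON STRING PARTITION problem [9], one cuts a string $A$ into as few blocks as possible so that they can be rearranged into a string $B$. Its maximization counterpart, MAX DUO-PRESERVATION STRING MAPPING (MPSM) [7], counts the *duos*, or pairs of consecutive letters, that are left uncut. We write $k$-MPSM when no letter occurs more than $k$ times in either string.

The main result of Boria et al. [4, Proposition 1] is a 4-approximation for MPSM in $O(n^{3/2})$ time. The same ratio had been obtained for a version on signed genomes, by reduction to a problem on 2-intervals [2]. Longer arguments later gave ratios $7/2$ [3], $13/4$ [5], $35/12$ [16] and $2+\varepsilon$ [8], as well as $8/3$ in linear time for alphabets of constant size [6].

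The two shortest proofs of ratio 4 that we know go as follows.

- The proof in [4] computes a maximum matching between the duos of $A$ and those of $B$. It then classifies the conflicts between matched duos, splits the matching into four parity classes, and keeps the largest.
- The proof of Dudek, Gawrychowski and Ostropolski-Nalewaja [8, Section 3] repeatedly extracts a longest common substring. A three-case lemma bounds its overlap with an optimal solution, and linear time comes from a separate algorithm of Goldstein and Lewenstein [10].

We show that it is enough to take the leftmost duo that can still be matched, and match it anywhere. There is no maximum matching or longest substring to compute, no conflict to repair, and no need to examine the structure of an optimal solution.

Both ingredients have precedents. Leftmost greedy choices appear in the multi-phase algorithm of Ieong et al. [12] for RNA stacking pairs. Counting common substrings of a fixed length underlies the $q$-gram distance [14], and our initial count equals the size of the matching in [4]. Our contribution is to use this count as a potential for the greedy scan.

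Section 2 contains the whole proof and relies on no outside result. Section 3 is a supplement on the ratios announced in [4] for $k=3$ (Subsection 3.1) and $k=2$ (Subsection 3.2).

## 2 An Approximation Algorithm for MAX DUO-PRESERVATION STRING MAPPING

### 2.1 Preliminaries

Let $A=a_1\dots a_n$ and $B=b_1\dots b_n$. For $1\le i<n$, the duo $D_i^A$ occupies positions $i,i+1$ of $A$ and *spells* the word $a_ia_{i+1}$. The duos $D_j^B$ are defined likewise. A bijection $\pi$ of $\{1,\dots,n\}$ is a *proper mapping* if $a_i=b_{\pi(i)}$ for all $i$. It *preserves* $D_i^A$ if $\pi(i+1)=\pi(i)+1$.

**Definition 1.** MAX DUO-PRESERVATION STRING MAPPING (MPSM):

- ***Instance:*** strings $A$ and $B$ of length $n$ with the same multiset of letters.
- ***Solution:*** a proper mapping $\pi$.
- ***Objective:*** preserve as many duos as possible. The maximum is denoted by OPT.

*Remark 1.* If some positions of $A$ are mapped injectively to positions of $B$ with the same letters, then the unmapped letters of the two strings form the same multiset. Pairing them off gives a proper mapping.

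### 2.2 A 4-Approximation in One Scan

**Proposition 1.** *MPSM has a deterministic 4-approximation algorithm. It runs in $O(n)$ time if the letters are polynomially bounded integers, and in $O(n\log n)$ time over any ordered alphabet.*

*Proof.* While $A$ has an undeleted duo, take the leftmost one, $d$, and do the following.

- **Skip.** If no undeleted duo of $B$ spells the same word as $d$, delete $d$.
- **Match.** Otherwise, choose any such duo $e$ and map the two positions of $d$ to those of $e$. Delete $d$, $e$, and every duo that overlaps either of them.

The matched duos are disjoint in each string. So if there are $t$ matches, Remark 1 gives a proper mapping that preserves at least $t$ duos.

Let $\alpha_w$ and $\beta_w$ be the numbers of undeleted duos spelling $w$ in $A$ and in $B$, and put
$$c=\sum_w \min(\alpha_w,\beta_w).$$
At the start $c\ge \mathrm{OPT}$, since no mapping preserves more than $\min(\alpha_w,\beta_w)$ duos spelling $w$. At the end $c=0$.

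A skip leaves $c$ unchanged, since $\beta_w=0$ for the word concerned. In a match, deleting $d$ and $e$ lowers $c$ by exactly 1, since they spell the same word. As $d$ is leftmost, at most three other duos are deleted: the right neighbour of $d$ and the two neighbours of $e$. Each of these lowers $c$ by at most 1. Hence
$$\mathrm{OPT}\le 4t.$$

For the running time, sort the duos by word and keep, for each word, a doubly linked list of its undeleted duos in $B$. Each of the fewer than $n$ steps then takes constant time. The leftover letters are paired off by sorting them too. Sorting takes $O(n)$ time by radix sort, or $O(n\log n)$ time by comparisons. □

### 2.3 Tightness of the Analysis

Take $A=bceabcd$ and $B=abcdceb$. The scan matches the initial $bc$, which leaves the duos $ea,ab,bc,cd$ in $A$ and $dc,ce,eb$ in $B$. No further match occurs, and the resulting mapping preserves one duo. The partitions $b|ce|abcd$ and $abcd|ce|b$ preserve four.

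## 3 Some Results for Small Values of $k$

Using algorithms for independent sets in graphs of bounded degree, the authors of [4] also announce ratios arbitrarily close to 3 for $k=3$ and to $8/5$ for $k=2$. We recover both without those algorithms.

In this section, a *couple* is a pair $(D_i^A,D_j^B)$ of duos spelling the same word. It is *preserved* by $\pi$ if $\pi(i)=j$ and $\pi(i+1)=j+1$.

### 3.1 A 3-Approximation in Three Scans

The following algorithm and its analysis are those of Ieong et al. [12], transposed to MPSM. They apply for every $k$.

**Proposition 2.** *MPSM has a deterministic 3-approximation algorithm with the running times of Proposition 1.*

*Proof.* For $\ell=3,2,1$ in turn, scan $A$ from left to right. Whenever $a_i\dots a_{i+\ell}$ is entirely unmapped and has an entirely unmapped copy $b_j\dots b_{j+\ell}$, map it to that copy, gaining $\ell$ duos. Finish with Remark 1. Each scan is implemented as before, with words of length $\ell+1$.

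Fix an optimal mapping. Call a couple that it preserves, and the two duos of that couple, *live* while all four of its positions are unmapped. Consecutive live duos of either string form an unmapped substring with an unmapped copy in the other string. In particular, nothing is live at the end.

A step kills only couples that use one of $D^A_{i-1},\dots,D^A_{i+\ell}$ or one of $D^B_{j-1},\dots,D^B_{j+\ell}$.

- If $\ell=3$, then $D^A_{i-1},D^A_i,D^A_{i+1}$ are not all live, or the scan would have taken them at position $i-1$. At most $4+5$ couples die.
- If $\ell=2$, the first scan has left no three consecutive live duos. At most $3+3$ couples die.
- If $\ell=1$, the second scan has left no two consecutive live duos. Also $D^A_{i-1}$ is not live, as the current scan has passed it. At most $1+2$ couples die.

Thus every step gains $\ell$ duos and kills at most $3\ell$ of the OPT couples. □

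### 3.2 A 3/2-Approximation for 2-MPSM

Xu et al. [15] found a counterexample to the lemma behind the ratio $8/5$ in [4], and proved ratio $1.4+\varepsilon$ by another reduction to bounded-degree independent set. Semidefinite programming gives a still better ratio [2]. Our ratio is weaker than these, but it is below $8/5$ and needs only the following fact.

**Theorem 1 (Nemhauser and Trotter [13]).** *For any graph $(V,E)$, the linear program $\max\{\sum_v z_v : z\in[0,1]^V,\ z_u+z_v\le1 \text{ for } uv\in E\}$ has an optimal solution in $\{0,\frac12,1\}^V$, which can be found in polynomial time.*

We round this solution in the manner of Hochbaum [11]. The random split of colour classes used below is a standard device for directed cuts (see [1]).

**Proposition 3.** *2-MPSM has a deterministic polynomial-time $3/2$-approximation algorithm.*

*Proof.* A proper mapping consists of a bijection $\pi_x$, for each letter $x$, between its occurrences in $A$ and in $B$. Call a two-letter word common to both strings *single* if it occurs once in each, and *repeated* otherwise.

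If $xy$ is repeated, then $x\ne y$, and in one of the strings its occurrences use up both letters. So it is the only common word starting with $x$, and the only one ending with $y$. Viewed as arcs between letters, the repeated words therefore form disjoint paths and cycles. The letters of a cycle appear in no other common word. We map them optimally by dynamic programming around the cycle, with two choices per letter, and disregard their couples from now on.

We next build a random mapping that preserves each remaining couple with probability at least $1/3$. Distinct single words starting with $x$ start at distinct occurrences of $x$ in both strings, so one bijection $\rho_x$ agrees with the first positions of all their couples. Likewise, one bijection $\lambda_x$ agrees with the second positions of the couples of all single words ending with $x$.

*Letters on a path.* In each string, a repeated word $xy$ pairs the occurrences of $x$ with those of $y$. (If it occurs only once there, also pair the leftover $x$ and $y$.) Transporting $\pi_x$ along these pairings gives a choice of $\pi_y$ that preserves every couple spelling $xy$ with which $\pi_x$ agrees. The two choices at the first letter of a path thus propagate to two assignments. These differ at every letter, and each couple of the path is preserved by one of them. Add a third assignment, which uses $\lambda$ at the first letter, $\rho$ at the last, and is arbitrary in between. Draw $s\in\{1,2,3\}$ uniformly and use assignment $s$ on every path.

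*Other letters.* Greedily colour all letters, in decreasing order of first occurrence in $A$, so that distinct letters adjacent in $A$ get different colours. Four colours suffice: a letter has at most four neighbours, and the one before its first occurrence is absent or still uncoloured. Independently of $s$, draw a uniform set $S$ of two of the four colours. A letter $x$ on no path uses $\rho_x$ if its colour is in $S$, and $\lambda_x$ otherwise.

Couples of repeated words are preserved with probability at least $1/3$ by construction. The couple of a single word $xy$ with $x\neq y$ is preserved if $\pi_x=\rho_x$ and $\pi_y=\lambda_y$. Here $x$ can lie on a path only as its last letter, and $y$ only as its first. So the probability is at least

- $\frac12\cdot\frac23$ if neither letter is on a path, since their colours differ;
- $\frac23\cdot\frac12$ if exactly one is, since two values of $s$ suit that letter;
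- $\frac13$ if both are, since $s=3$ suits both.

For a single word $xx$, the letter $x$ is on no path and $\pi_x=\rho_x$ suffices. This has probability at least $1/2$.

Finally, form the graph on the remaining couples in which two are adjacent if no proper mapping preserves both. An independent set prescribes an injective partial mapping, so its couples can all be preserved together by Remark 1. Apply Theorem 1, and let $V_1$ and $V_{1/2}$ be the sets of vertices of value $1$ and $\frac12$. By averaging, one of the 18 choices of $(s,S)$ preserves a set $I\subseteq V_{1/2}$ with $|I|\ge|V_{1/2}|/3$, and we find it by trying them all. Every neighbour of $V_1$ has value 0, so $V_1\cup I$ is independent, and
$$|V_1\cup I|\ \ge\ \tfrac23\left(|V_1|+\tfrac12|V_{1/2}|\right).$$
The quantity in parentheses is the value of the linear program, which bounds the number of remaining couples that any mapping preserves. □

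## References

1. Alon, N., Bollobás, B., Gyárfás, A., Lehel, J., Scott, A.: Maximum directed cuts in acyclic digraphs. Journal of Graph Theory 55(1), 1–13 (2007)
2. Angibaud, S., Fertin, G., Rusu, I., Thévenin, A., Vialette, S.: On the approximability of comparing genomes with duplicates. Journal of Graph Algorithms and Applications 13(1), 19–53 (2009)
3. Boria, N., Cabodi, G., Camurati, P., Palena, M., Pasini, P., Quer, S.: A 7/2-approximation algorithm for the maximum duo-preservation string mapping problem. In: CPM 2016. LIPIcs, vol. 54, pp. 11:1–11:8 (2016)
4. Boria, N., Kurpisz, A., Leppänen, S., Mastrolilli, M.: Improved approximation for the maximum duo-preservation string mapping problem. In: WABI 2014. LNBI, vol. 8701, pp. 14–25 (2014)
5. Brubach, B.: Further improvement in approximating the maximum duo-preservation string mapping problem. In: WABI 2016 (2016)
6. Brubach, B.: Fast matching-based approximations for maximum duo-preservation string mapping and its weighted variant. In: CPM 2018. LIPIcs, vol. 105, pp. 5:1–5:14 (2018)
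7. Chen, W., Chen, Z., Samatova, N.F., Peng, L., Wang, J., Tang, M.: Solving the maximum duo-preservation string mapping problem with linear programming. Theoretical Computer Science 530, 1–11 (2014)
8. Dudek, B., Gawrychowski, P., Ostropolski-Nalewaja, P.: A family of approximation algorithms for the maximum duo-preservation string mapping problem. In: CPM 2017. LIPIcs, vol. 78, pp. 10:1–10:14 (2017)
9. Goldstein, A., Kolman, P., Zheng, J.: Minimum common string partition problem: hardness and approximations. Electronic Journal of Combinatorics 12, R50 (2005)
10. Goldstein, I., Lewenstein, M.: Quick greedy computation for minimum common string partition. Theoretical Computer Science 542, 98–107 (2014)
11. Hochbaum, D.S.: Efficient bounds for the stable set, vertex cover and set packing problems. Discrete Applied Mathematics 6(3), 243–254 (1983)
12. Ieong, S., Kao, M.-Y., Lam, T.-W., Sung, W.-K., Yiu, S.-M.: Predicting RNA secondary structures with arbitrary pseudoknots by maximizing the number of stacking pairs. Journal of Computational Biology 10(6), 981–995 (2003)
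13. Nemhauser, G.L., Trotter, L.E.: Vertex packings: structural properties and algorithms. Mathematical Programming 8, 232–248 (1975)
14. Ukkonen, E.: Approximate string-matching with q-grams and maximal matches. Theoretical Computer Science 92(1), 191–211 (1992)
15. Xu, Y., Chen, Y., Lin, G., Liu, T., Luo, T., Zhang, P.: A $(1.4+\epsilon)$-approximation algorithm for the 2-Max-Duo problem. In: ISAAC 2017. LIPIcs, vol. 92, pp. 66:1–66:12 (2017)
16. Xu, Y., Chen, Y., Luo, T., Lin, G.: A local search 2.917-approximation algorithm for duo-preservation string mapping. arXiv:1702.01877 (2017)
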